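# An O(n log n) dual algorithm for uncapacitated lot-sizing on oriented trees, and the limits of cut inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 1991 Van Hoesel, Wagelmans and Kolen gave an $O(n^2)$ dual algorithm which shows that the $(S,m)$-inequalities describe the convex hull of the economic lot-sizing problem. We replace the path of time periods by an uncapacitated directed network, with a set-up cost and a unit cost on every arc, and with demands that may be lost at a price. On oriented forests of size $n$ we find an optimal plan, and an optimal dual solution of an explicit linear description, in $O(n\log n)$ operations. This is optimal for algebraic computation trees. We then determine how far such descriptions extend. Cut inequalities with 0–1 multipliers are complete if the network is an oriented forest. Cut inequalities with general multipliers are complete if every cycle with at least three nodes alternates in direction and has length divisible by four. When every node has at least two suppliers and two customers, both conditions are also necessary.

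## 1. Introduction

A firm has to deliver one product to customers at known places and times. It can produce at the nodes of a network and move the product along the arcs. An arc may stand for transport, storage or backlogging. Producing or using an arc costs a fixed amount plus an amount per item, and demand that is not met is charged per item. In the *economic lot-sizing problem* the network is a directed path, only production has a fixed cost, and all demand must be met.

Barany et al. (1984) proved that the $(S,m)$-inequalities, also called $(l,S)$-inequalities, describe the convex hull of that problem. Van Hoesel et al. (1991) obtained this theorem from an $O(n^2)$ algorithm that constructs a dual solution and a production plan of equal value. An optimal plan can be found in $O(n\log n)$ time (Federgruen and Tzur, 1991; Wagelmans et al., 1992; Aggarwal and Park, 1993). Wagelmans et al. relate their method to the dual of the plant location formulation.

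Complete descriptions have since been found for paths with start-up costs (Van Hoesel et al., 1994), sales and safety stocks (Loparic et al., 2001), fixed charges on stocks (Van Vyve and Ortega, 2004), backlogging (Küçükyavuz and Pochet, 2009) and several suppliers (Zhao and Klabjan, 2012).

For general networks the closest work is that of Rardin and Wolsey (1993). They showed that their dicut collection inequalities describe the projection of the multicommodity relaxation, which in general is larger than the convex hull. When the underlying graph is a tree we regard exactness of this relaxation as known in essence; see Kolen (1983), Barany et al. (1986) and Goemans (1994). For plant location, Baïou and Barahona (2009) and Chen et al. (2012) characterize integrality by the absence of certain odd cycles. Shah and Farach-Colton (2002) solve plant location on trees in $O(n\log n)$ time by dynamic programming with piecewise linear functions. The first step of our algorithm is a recursion of that kind.

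Section 2 gives the model and the inequalities. In Sections 3 and 4 we extend the theorem of Van Hoesel et al. (1991) to all oriented forests, with fixed charges on all arcs, several suppliers and lost sales. At the same time we lower the running time to $O(n\log n)$. In Section 5 we characterize the networks for which cut inequalities are complete, both with 0–1 multipliers and with general multipliers. The necessity of our conditions is proved for networks with at least two suppliers and two customers at each node. To our knowledge the dual construction and the two characterizations are new.

## 2. Linear descriptions for lot-sizing on a network

The *network* is a digraph $(V,E)$ without loops or parallel arcs. Opposite arcs are allowed. The arcs in $E$ are the *transport arcs*. Each supplier is a *production arc* from an origin $0\notin V$ to a node of $V$, and a node may have any number of these. Let $I$ be the set of production arcs and $A=I\cup E$.

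Customer $k\in K$ is located at node $v(k)$ and has demand $d_k>0$. The customers at $v$ form the set $K_v$. We put $n=|V|+|A|+|K|$, $d(T)=\sum_{k\in T}d_k$ and $t^+=\max\{t,0\}$. The problem is

$$\text{minimize}\quad \sum_{a\in A}(c_ax_a+f_ay_a)+\sum_{k\in K}\rho_kz_k$$

subject to

$$\sum_{a\text{ enters }v}x_a-\sum_{a\text{ leaves }v}x_a=\sum_{k\in K_v}(d_k-z_k),\qquad v\in V,\tag{2.1}$$

$$x\ge0,\qquad 0\le y\le1,\qquad 0\le z\le d,\tag{2.2}$$

$$y_a\in\{0,1\},\qquad x_a>0\Rightarrow y_a=1,\qquad a\in A.\tag{2.3}$$

Here $z_k$ is the lost demand of customer $k$, and arc $a$ is *open* if $y_a=1$. A feasible solution is a *plan*. A family of inequalities is *complete* if, together with (2.1) and (2.2), it describes the closed convex hull of the plans. Taking the closure matters only if there are directed cycles. Compulsory demands and arcs without set-ups correspond to the faces $z_k=0$ and $y_a=1$.

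A *cycle* consists of at least three distinct nodes in cyclic order, with one arc, in either direction, between each two consecutive nodes. It is *alternating* if at each node its two arcs both enter or both leave. An *oriented forest* is a network with no cycles and no opposite arcs.

Choose nonnegative integers $\ell_a$ for $a\in A$ and $\pi^k_v$ for $k\in K$, $v\in V$, and put $\pi^k_0=0$. The corresponding *cut inequality* is

$$\sum_{a}\ell_ax_a+\sum_kd_k\sum_{a=(v,w)}(\pi^k_w-\pi^k_v-\ell_a)^+y_a\ \ge\ \sum_k\pi^k_{v(k)}(d_k-z_k).\tag{2.4}$$

These are the dicut collection inequalities in potential form, the cuts of customer $k$ being given by the level sets of $\pi^k$. We call (2.4) *simple* if all multipliers $\ell_a$ and $\pi^k_v$ are 0 or 1.

A point satisfying (2.1) and (2.2) is *routable* if there are flows $\varphi^k$ from $0$ to $v(k)$, of value $1-z_k/d_k$, with $0\le\varphi^k\le y$ and $\sum_kd_k\varphi^k\le x$. This is the multicommodity relaxation. By path decomposition every plan is routable. Let $\nu_k(y)$ be the minimum of $c\varphi+\rho_k(1-|\varphi|)$ over all flows $0\le\varphi\le y$ from $0$ to $v(k)$ of value $|\varphi|\le1$. We need the following form of the result of Rardin and Wolsey.

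**Lemma 2.1.** *Routable points satisfy all cut inequalities. If $c,\rho\ge0$, then every point satisfying* (2.2) *and all cut inequalities has $cx+\rho z\ge\sum_kd_k\nu_k(y)$.*

**Proof.** For a routable point,

$$\pi^k_{v(k)}|\varphi^k|=\sum_{a=(v,w)}(\pi^k_w-\pi^k_v)\varphi^k_a\le\ell\varphi^k+\sum_{a=(v,w)}(\pi^k_w-\pi^k_v-\ell_a)^+y_a .$$

Multiplying by $d_k$ and summing gives (2.4).

By scaling and continuity, a point that satisfies all cut inequalities satisfies (2.4) for all nonnegative real multipliers. By linear programming duality,

$$\nu_k(y)=\max\Big\{\pi_{v(k)}-\sum_{a=(v,w)}(\pi_w-\pi_v-c_a)^+y_a:\ \pi_0=0,\ \pi_{v(k)}\le\rho_k\Big\}.$$

Replacing $\pi$ by $\pi^+$ keeps it feasible and does not lower its value, so there is a maximizer $\pi^k\ge0$. Now apply (2.4) with these $\pi^k$ and $\ell=c$. □

On an oriented forest a subfamily will suffice. For $C\subseteq A$ and $T\subseteq K$, let $D_v(C,T)$ be the total demand of the customers in $T$ that can be reached from $v$ by a directed path avoiding $C$. The path may be empty. The *$(C,T)$-inequality* is

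$$\sum_{a\in I\setminus C}x_a+\sum_{a=(v,w)\in C}D_w(C,T)\,y_a+\sum_{k\in T}z_k\ \ge\ d(T).\tag{2.5}$$

To obtain it from (2.4), let $\ell$ indicate $I\setminus C$. For $k\in T$ let $\pi^k$ indicate the nodes of $V$ from which $v(k)$ can be reached avoiding $C$, and put $\pi^k=0$ otherwise. Directed paths in a forest are unique, so an arc of $C$ with its head in this node set has its tail outside. Hence (2.5) is a simple cut inequality.

Finally we *normalize* the objective. If it is bounded below on the plans, then no directed cycle has negative unit cost. By adding multiples of the equations (2.1) we can therefore arrange that $c_a\ge0$ on $E$, and on an oriented forest that $c_a=0$ on $E$. Adding a large multiple of the sum of these equations makes the remaining $c_a$ and all $\rho_k$ nonnegative. We also replace $f$ by $f^+$. This is justified because

$$fy\ge f^+y+\sum_a\min\{0,f_a\}\qquad\text{for }0\le y\le 1,$$

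with equality once all arcs with $f_a<0$ are opened.

## 3. Construction of the dual solution

In Sections 3 and 4 the network is an oriented forest and the objective is normalized. The components can be treated separately, so we assume that there is only one. Let (P) be the linear program with constraints (2.1), (2.2) and (2.5).

We look for weights $\omega(C,T)\ge0$ such that, in the weighted sum of the inequalities (2.5), the coefficients of $x_a$, $y_a$ and $z_k$ are at most $c_a$, $f_a$ and $\rho_k$. Such weights form a feasible solution of the dual of (P), of value $\sum\omega(C,T)d(T)$. For the original objective, the multipliers of (2.1) and of $y\le1$ are those used in the normalization.

Choose any node as the root. For every other node $v$, let $v'$ be its parent, $e(v)$ the arc between $v$ and $v'$, and $f_v=f_{e(v)}$. We call $v$ a *down node* if $e(v)$ enters $v$, and an *up node* otherwise. Let $I_v$ consist of the production arcs entering $v$, together with the sets $I_w$ of the up children $w$ of $v$. These are the suppliers in the subtree of $v$ that can reach $v$.

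In the algorithm, $F_v(p)$ is the cost of the subtree of $v$ when the product is available at $v$ at unit price $p\ge0$. The number $r_v(a)$ is the extra cost of connecting supplier $a$ to $v$, and $G_v$ is the cost of the subtree on its own. Step 2 distributes the total cost over the customers as unit prices $u_k$.

**Algorithm 1.** *Dual solution*

*Step 1.* For each node $v$, children before parents, put

$$F_v(p):=\sum_{k\in K_v}d_k\min\{\rho_k,p\}+\sum_{w\text{ down child}}\min\{F_w(p)+f_w,G_w\}+\sum_{w\text{ up child}}G_w,\tag{3.1}$$

$$r_v(a):=\begin{cases}f_a&\text{if }a\in I\text{ enters }v,\\ r_w(a)+F_w(c_a)-G_w+f_w&\text{if }a\in I_w,\ w\text{ an up child},\end{cases}\tag{3.2}$$

$$G_v:=\min\Big\{F_v(\infty),\ \min_{a\in I_v}\big(r_v(a)+F_v(c_a)\big)\Big\}.\tag{3.3}$$

Put $b(v):=\emptyset$ if $G_v=F_v(\infty)$. Otherwise let $b(v)$ be an arc attaining (3.3).

*Step 2.* For each node $v$, parents before children, put

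- $L_v:=\min\{F_v(t_{v'})+f_v,G_v\}$ if $v$ is a down node, and $L_v:=G_v$ otherwise;
- $t_v:=\min\{p\ge0:F_v(p)\ge L_v\}$, and $u_k:=\min\{\rho_k,t_v\}$ for $k\in K_v$;
- $\Lambda_v(p):=(L_v-F_v(p))^++(\Lambda_{v'}(p)-f_v)^+$, where the second term is present only if $v$ is an up node.

*Step 3.* Put $\theta_a:=c_a$ for $a\in I$, and $\theta_a:=\min\{p\ge0:\Lambda_w(p)\le f_a\}$ for $a=(v,w)\in E$. Define

$$C(\tau):=\{a:\theta_a\le\tau\},\qquad T(\tau):=\{k:u_k>\tau\}.$$

For $T\ne\emptyset$, let $\omega(C,T)$ be the length of the interval of those $\tau\ge0$ for which $(C(\tau),T(\tau))=(C,T)$. All other weights are zero.

By induction $r_v\ge0$, and $F_v$ is piecewise linear, concave, nondecreasing and constant for large $p$. It follows that $F_v(0)\le L_v\le G_v\le F_v(\infty)$, so $t_v$ exists and $F_v(t_v)=L_v$. Each $\Lambda_v$ is continuous, nonincreasing and zero for large $p$, so $\theta_a$ exists. At most $n$ weights are positive.

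**Lemma 3.1.** *We have $\sum_kd_ku_k=G_{\rm root}$. Moreover, with $D_v(\tau)=D_v(C(\tau),T(\tau))$,*

$$\Lambda_v(p)=\int_p^\infty D_v(\tau)\,d\tau\qquad(v\in V,\ p\ge0).$$

**Proof.** Evaluating (3.1) at $t_v$ gives $L_v=\sum_{k\in K_v}d_ku_k+\sum_{w\text{ child}}L_w$. This proves the first statement.

Every term $h$ of (3.1) is nondecreasing, so $(L_v-F_v(p))^+$ is the sum of the numbers $(h(t_v)-h(p))^+$. For a customer this number is $d_k(u_k-p)^+$. For a down child $w$ it is $(L_w-F_w(p)-f_w)^+=(\Lambda_w(p)-f_w)^+$, because $L_w\le G_w$. The only other arc that can leave $v$ is $e(v)$. Hence

$$\Lambda_v(p)=\sum_{k\in K_v}d_k(u_k-p)^++\sum_{a=(v,w)}(\Lambda_w(p)-f_a)^+ .$$

In a forest we also have

$$D_v(\tau)=\sum_{k\in K_v:\,u_k>\tau}d_k+\sum_{a=(v,w):\,\theta_a>\tau}D_w(\tau).$$

By the choice of $\theta_a$, the number $(\Lambda_w(p)-f_a)^+$ equals $\Lambda_w(p)-\Lambda_w(\theta_a)$ if $p<\theta_a$, and is zero otherwise. The second statement follows by induction in reverse topological order. □

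**Lemma 3.2.** *$\Lambda_v(c_a)\le r_v(a)$ for all $v\in V$ and $a\in I_v$.*

**Proof.** If $v$ is the root or a down node, then $\Lambda_v(c_a)\le(G_v-F_v(c_a))^+\le r_v(a)$ by (3.3). Let $v$ be an up node, and assume the lemma for $v'$. By (3.2) and (3.3),

$$(\Lambda_{v'}(c_a)-f_v)^+\le r_v(a)+F_v(c_a)-G_v,\qquad a\in I_v.\tag{3.4}$$

If $F_v(c_a)\le G_v$, we add $G_v-F_v(c_a)$ to both sides and are done.

Otherwise $b=b(v)$ is an arc and $F_v(c_b)\le G_v<F_v(c_a)$, so $c_b<c_a$. For $b$ the right-hand side of (3.4) is zero. Therefore $\Lambda_{v'}(c_a)\le\Lambda_{v'}(c_b)\le f_v$, and $\Lambda_v(c_a)=0$. □

Consider the weighted sum of the inequalities (2.5). The coefficient of $x_a$ is at most $c_a$, and that of $z_k$ is $u_k\le\rho_k$. By Lemma 3.1, if $a$ has head $w$, the coefficient of $y_a$ is $\Lambda_w(\theta_a)$. This is at most $f_a$, by the choice of $\theta_a$ for transport arcs and by Lemma 3.2 for production arcs. So $\omega$ is dual feasible, with value $\sum_kd_ku_k=G_{\rm root}$.

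## 4. Construction of an optimal primal solution

We give each node a supplier $\sigma(v)$, or the symbol $\emptyset$, for which we put $c_\emptyset=\infty$.

**Algorithm 2.** *Primal solution*

*Step 1.* Put $\sigma({\rm root}):=b({\rm root})$. Treat the other nodes $v$ with parents before children. Put $\sigma(v):=\sigma(v')$ and open $e(v)$ if

- $v$ is an up node and $\sigma(v')\in I_v$, or
- $v$ is a down node and $F_v(c_{\sigma(v')})+f_v<G_v$.

In all other cases put $\sigma(v):=b(v)$.

*Step 2.* Open a production arc $a$ with head $v$ if $\sigma(v)=a$. Serve customer $k\in K_v$ entirely from $\sigma(v)$ if $c_{\sigma(v)}\le\rho_k$. Otherwise put $z_k:=d_k$.

When a supplier $b(v)$ is chosen, the first rule opens the path from that supplier to $v$. The second rule passes the supplier on only along open arcs leading away from this path. So the result is a plan. At most one entering arc of each node carries flow, which is the *zero-inventory property*.

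**Lemma 4.1.** *The plan costs $G_{\rm root}$.*

**Proof.** Charge the unit production costs to the customers served. We claim that the subtree of $v$, without $e(v)$, costs $F_v(c_{\sigma(v)})$, plus $r_v(\sigma(v))$ if $\sigma(v)\in I_v$. In particular it costs $G_v$ if $\sigma(v)=b(v)$.

Assume this for the children of $v$. A down child $w$ contributes $\min\{F_w(c_{\sigma(v)})+f_w,G_w\}$, including $e(w)$. An up child $w$ contributes $G_w$ if $\sigma(v)\notin I_w$, and otherwise $G_w+r_v(\sigma(v))$ by (3.2). Adding the costs of the customers at $v$, and $f_{\sigma(v)}$ if $\sigma(v)$ enters $v$, proves the claim. □

We count arithmetic operations and comparisons at unit cost. We use the balanced search trees of Blelloch et al. (2016). They allow splitting and insertion in logarithmic time, and the union of two trees with $1\le m\le m'$ keys in time $O(m\log(1+m'/m))$. These operations only create new tree vertices, so old versions remain available and subtree sums can be maintained.

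**Lemma 4.2.** *Algorithms* 1 *and* 2 *can be executed in $O(n\log n)$ time.*

**Proof.** *The functions.* We write $F_v(\infty)-F_v$ and $\Lambda_v$ as sums of terms $\mu(\beta-p)^+$ with $\mu>0$. The terms are stored in a search tree ordered by $\beta$, with ties broken by an index and with subtree sums of $\mu$ and $\mu\beta$.

One descent evaluates such a function $H$, or finds $\theta=\min\{p\ge0:H(p)\le f\}$ for given $f\ge0$. To obtain $(H-f)^+$ we replace the terms with $\beta>\theta$, if any, by one term with breakpoint $\theta$ and their total weight. The minima in (3.1) are of this form. All these operations take $O(\log n)$ time.

Let $B_v$ be the set of customers at $v$ or reached from $v$ through down children. Then $F_v$ has at most $|B_v|$ terms. Adding the functions of two disjoint groups of $m$ and $m'$ customers takes time $O(1+\log\binom{m+m'}{m})$. These logarithms telescope to at most $\log(|K|!)$, so all sums (3.1) together take $O(n\log n)$ time.

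The sets $B_v$ of different up nodes are disjoint. We can therefore afford to process the terms of $F_v$ one at a time at each up node. In particular this yields all $\Lambda_v$ in $O(n\log n)$ time.

*The minima* (3.3). Regard $a\in I_v$ as the point $(c_a,r_v(a))$. We only unite point sets, add a concave function of the abscissa to all ordinates, and ask for a lowest point. A point on or above a segment between two others, or vertically above another, remains so under these operations and can be discarded. Thus we keep only a strictly convex chain.

Fix a binary tree of depth $O(\log n)$ whose leaves are the distinct values $c_a$ in increasing order. Store a chain as the union of the paths to its leaves. Each stored vertex holds the first two and the last two points below it. It also holds an affine function that has been added to these points but not yet passed on to its children. Adding or passing on an affine function takes constant time, and deleting a point takes $O(\log n)$ time.

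Suppose both children of a vertex hold strictly convex chains. To *repair* the vertex, test the at most two consecutive triples that straddle the children. Delete the middle point of a triple that is not strictly convex, and repeat. Each point is deleted at most once, so all deletions together take $O(n\log n)$ time. Apart from deletions a repair takes constant time, and the three operations cost the following.

- A term $-\mu(\beta-p)^+$ is affine on each subtree hanging from the search path of $\beta$. We add it there and at the leaf, and repair the path from below, in $O(\log n)$ time.
- A lowest point is found in one descent, by comparing the last point of the left child with the first point of the right child.
- Two chains are united by recursing on the vertices stored in both. We keep the lower point at a common leaf and repair on the way back. Each such call destroys a stored vertex. Only $O(n\log n)$ vertices are ever created, which bounds the total time. This amortization is folklore.

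At an up node $v$ we add $F_v$ term by term, find a lowest point to obtain $G_v$ and $b(v)$, add the constant $f_v-G_v$, and pass the chain to $v'$. At any other node we evaluate $F_v$ at each point of the chain and then discard the chain. This happens to each point at most once.

The weights $\omega$ are found by sorting the numbers $\theta_a$ and $u_k$. In Algorithm 2, the test $\sigma(v')\in I_v$ asks whether the head of $\sigma(v')$ lies in the subtree of $v$. It takes constant time with a preorder numbering. □

The plan and the dual solution have the same value, so we obtain our first result.

**Theorem 4.1.** *Let the network be an oriented forest. For every objective function one can find in $O(n\log n)$ time a plan with the zero-inventory property that is optimal for* (P)*, together with an optimal dual solution. The dual solution gives positive weight to at most $n$ inequalities* (2.5)*, which are specified by the numbers $\theta_a$ and $u_k$.* □

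**Corollary.** *On an oriented forest the $(C,T)$-inequalities are complete.* □

For the economic lot-sizing problem, take period 1 as the root, $f_a=0$ on $E$, and a common $\rho$ so large that no demand is lost. Then $t_v$ is nonincreasing along the path, so each $T(\tau)$ has the form $\{1,\dots,m\}$. By dual feasibility, no inequality of positive weight contains the set-up variable of a transport arc. After setting $z=0$ and dropping the terms $x_i$ with $i>m$, these inequalities are $(S,m)$-inequalities. So the primal and dual programs of Van Hoesel et al. (1991) are solved in $O(n\log n)$ time.

**Proposition 4.1.** *An algebraic computation tree that computes the optimal value needs depth $\Omega(n\log n)$. This holds already for economic lot-sizing when periods without demand are allowed.*

**Proof.** Ben-Or (1983) proved that deciding membership in a subset of $\mathbb R^m$ with $N$ connected components needs depth $\Omega(\log N-m)$. Put

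$$F(p)=\sum_{j=1}^m\min\{p,j\},\qquad \psi(p)=p(2m+1-p)/2.$$

On $[0,m]$ the function $\psi$ is increasing and $F\le\psi$, with equality exactly at the integers.

Given $\xi\in[0,m]^m$, let period $i\le m$ have no demand, unit cost $\xi_i$ and set-up cost $\psi(m)-\psi(\xi_i)$. Let the next $m$ periods have demand 1, no set-up cost, and unit costs $m,m-1,\dots,1$. Storage is free. At most one of the first $m$ periods needs to be used, so the optimal value is $\psi(m)+\min_i(F(\xi_i)-\psi(\xi_i))$. It equals $\psi(m)$ exactly if $\xi$ is one of the $(m+1)^m$ integer points. □

## 5. Networks for which the descriptions are complete

We call a network *even* if each of its cycles is alternating and has length divisible by four. Opposite arcs are not excluded, so trees with backlogging are even. We first show that the cut inequalities are complete on even networks.

A 0–1 matrix $M$ is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. If $M$ is balanced and has no zero column, then $\{\xi\ge0:M\xi\le1\}$ is a polytope with 0–1 vertices (Berge, 1972).

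**Lemma 5.1.** *Consider a bipartite graph with sides $U$ and $U'$ in which all cycle lengths are divisible by four. Let the edges $wv$, with $w\in U$ and $v\in U'$, carry numbers $\mu_{wv}\ge0$ such that $\sum_w\mu_{wv}\le1$ for each $v$. Then there are random variables $\tau_w$, $w\in U$, each uniform on $[0,1)$, such that each $v\in U'$ has at most one neighbour $w$ with $\tau_w<\mu_{wv}$.*

**Proof.** For each $w$, divide $[0,1)$ into half-open intervals at the points $\mu_{wv}$. Form a matrix with a column $(w,\Delta)$ for each such interval $\Delta$. Row $w\in U$ has ones in all columns of $w$. Row $v\in U'$ has a one in column $(w,\Delta)$ if $wv$ is an edge and $\Delta\subseteq[0,\mu_{wv})$.

If the matrix were not balanced, it would contain the incidence matrix of a cycle of odd order $h\ge3$. Columns of the same $w$ have nested supports, so the $h$ columns would belong to different nodes of $U$. The $h$ rows would then lie in $U'$, and the graph would have a cycle of length $2h$. Hence the matrix is balanced.

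The vector of interval lengths lies in the packing polytope and satisfies the rows of $U$ with equality. So it is a convex combination of 0–1 packings, each of which selects one interval for every $w$. Draw such a packing with the corresponding probability, and draw $\tau_w$ uniformly from the selected interval. □

**Lemma 5.2.** *Let the network be even, $c,\rho\ge0$ and $\bar y\in[0,1]^A$. There is a random plan in which each arc $a$ is open with probability at most $\bar y_a$, and in which the expectation of $cx+\rho z$ is at most $\sum_kd_k\nu_k(\bar y)$.*

**Proof.** An even network has no directed cycle with three or more nodes. It also has at most one directed path from one node to another, since two such paths would contain a cycle that is not alternating.

*Greedy amounts.* Let $R_v$ be the set of production arcs that can reach $v$. For $i\in R_v$, let $P(i,v)$ be the path from $0$ to $v$ that starts with $i$. Order $R_v$ by the costs $c(P(i,v))$, breaking ties by a fixed numbering of $I$. In this order, make each amount $m(i,v)$ as large as possible subject to

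$$\sum_{i}m(i,v)\le1,\qquad\sum_{i:\,a\in P(i,v)}m(i,v)\le\bar y_a\quad(a\in A).\tag{5.1}$$

Put $m(\emptyset,v)=1-\sum_im(i,v)$.

By uniqueness of paths, any two index sets in (5.1) are nested or disjoint. Such constraints define a polymatroid. The greedy vector therefore maximizes every linear function whose coefficients are nonnegative and nonincreasing in our order (Edmonds, 1970). Directed cycles can be dropped from the flows defining $\nu_k$. Taking the coefficients $(\rho_k-c(P(i,v)))^+$, we get for $k\in K_v$

$$\sum_{i\in R_v}m(i,v)\min\{\rho_k,c(P(i,v))\}+m(\emptyset,v)\rho_k\le\nu_k(\bar y).\tag{5.2}$$

*Comparison along an arc.* For $e=(w,v)\in E$, let $J=J_e$ be the set of those $i\in R_v$ for which $P(i,v)$ ends with $e$. Then $J\subseteq R_w$, and the orders of $v$ and $w$ agree on $J$. If $i'\in J':=R_w\setminus J$, then $P(i',w)$ passes through $v$, and hence ends with the opposite arc $(v,w)$. By uniqueness of paths, an arc of a path $P(i,w)$ with $i\in J$ lies on no path $P(i',v)$ or $P(i',w)$ with $i'\notin J$.

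Let $g$ be the greedy vector on $J$ subject only to the bounds $\bar y_a$ on the paths $P(i,w)$, $i\in J$. Every other constraint of $v$ or $w$ that involves an element of $J$ involves all of $J$. So on $J$ both $m(\cdot,v)$ and $m(\cdot,w)$ are *initial parts* of $g$: they agree with $g$ before some index, are at most $g$ at that index, and vanish after it. We claim that

$$m(i,v)\le m(i,w),\qquad i\in J_e.\tag{5.3}$$

Suppose this fails for $i$. Then $m(i,w)<g(i)$, so the total amount at $w$ has reached 1 once $i$ is treated. Two initial parts of $g$ are comparable, so the total on $J$ is larger at $v$ than at $w$. Since $J'\subseteq R_v\setminus J$ and the total at $v$ is at most 1, some $i'\in J'$ has $m(i',w)>m(i',v)$. By the same reasoning for the arc $(v,w)$, the total at $v$ has reached 1 once $i'$ is treated.

Now $m(i',w)>0$ shows that $i'$ precedes $i$ at $w$, and $m(i,v)>0$ shows that $i$ precedes $i'$ at $v$. But in passing from $w$ to $v$ the cost of $i$ does not fall and the cost of $i'$ does not rise. This contradiction proves (5.3).

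*Random suppliers.* We construct random labels $\sigma(v)\in R_v\cup\{\emptyset\}$, with distributions $m(\cdot,v)$, such that

$$\sigma(v)\in J_{(w,v)}\ \Rightarrow\ \sigma(w)=\sigma(v),\qquad (w,v)\in E.\tag{5.4}$$

We first do this for one block of the underlying simple undirected graph. If the block has two nodes $v$ and $w$, use a maximal coupling, in which $\sigma(v)=\sigma(w)=i$ has probability $\min\{m(i,v),m(i,w)\}$ for every common label $i$. By (5.3) it satisfies (5.4).

In a larger block any two edges lie on a common cycle. So at each node the arcs of the block all leave or all enter. The block is thus bipartite, with tails $U$ and heads $U'$, and has no opposite arcs. For each of its arcs $(w,v)$ we have $J_{(w,v)}=R_w$, and on this set $m(\cdot,v)$ is an initial part of $m(\cdot,w)$. Let $\mu_{wv}$ be the total of this part, and apply Lemma 5.1.

For $w\in U$, lay out the amounts $m(\cdot,w)$ on $[0,1)$ in their order, with $\emptyset$ last, and let $\sigma(w)$ be the label at $\tau_w$. For $v\in U'$, put $\sigma(v)=\sigma(w)$ if $\tau_w<\mu_{wv}$. If there is no such $w$, draw $\sigma(v)$ from the labels outside these sets $J_{(w,v)}$, in proportion to $m(\cdot,v)$. This gives the required distributions and (5.4).

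The blocks can be ordered so that each meets the union of its predecessors in at most one node. We sample them in this order, each conditionally on the label of that node.

*The plan.* Open the arcs of all paths $P(\sigma(v),v)$. Serve $k\in K_v$ along $P(\sigma(v),v)$ if $\sigma(v)\neq\emptyset$ and this path costs at most $\rho_k$. Otherwise its demand is lost. By (5.4), an open arc $a$ with head $v$ is the last arc of $P(\sigma(v),v)$. By (5.1) this has probability at most $\bar y_a$. The bound on the expected cost is (5.2). □

Now let a point satisfy (2.1), (2.2) and all cut inequalities of an even network. Take any objective that is bounded below on the plans, and normalize it. By Lemmas 2.1 and 5.2, some plan is at least as cheap as the point. Hence no hyperplane strictly separates the point from the plans, and the cut inequalities are complete.

We turn to necessity. In the examples below, arcs that are not mentioned have $y_a=0$, and customers that are not mentioned receive nothing. We specify flows $\varphi^k\le y$ and put $x=\sum_kd_k\varphi^k$ and $z_k=d_k(1-|\varphi^k|)$. This gives a routable point. We write $\delta=\min_kd_k$.

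**Lemma 5.3.** *Let every node have at least one supplier and two customers. If the network is not even, then the cut inequalities are not complete.*

**Proof.** We give a routable point and an inequality of type $\ge$, with nonnegative coefficients, that it violates. It suffices to check the inequality for plans in which the arcs not mentioned are closed. Adding large multiples of their set-up variables then makes it valid for all plans.

Take a cycle that violates evenness. Let $p$ be the number of its nodes at which both cycle arcs leave, and $q$ the number at which one enters and one leaves. Its length is $2p+q\ge3$, and $p$ is odd if $q=0$. So either $p=q=1$, or there is an odd $h\ge3$ with $p\le h\le p+q$.

*Case 1: $h$ exists.* Select the $p$ nodes of the first kind and $h-p$ nodes of the second kind. Take one production arc at each selected node, and call this set $I^*$. The selected nodes divide the cycle into $h$ gaps. A gap is either one directed path between its ends, or two directed paths running from its ends to an interior node. Choose lengths $\ell\ge0$ on the cycle so that each of these directed paths has length 1, and put $\ell=0$ elsewhere.

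In each gap take one customer at the node where its path or paths end. These nodes are distinct. Let $K^*$ be the set of these customers, and $K'\subseteq K^*$ the set of those at selected nodes. For $k\in K'$ let $i(k)\in I^*$ be the production arc at $v(k)$.

Put $y=1$ on the cycle and $y=\frac12$ on $I^*$. Each customer in $K^*$ receives half its demand from each end of its gap. Consider

$$\ell x+2\sum_{k\in K^*}z_k+\sum_{k\in K'}d_ky_{i(k)}+\delta\sum_{i\in I^*}y_i\ \ge\ d(K^*)+\delta\,\frac{h+1}2.\tag{5.5}$$

At our point the left-hand side is $d(K^*)+\delta h/2$.

In a plan, each $k\in K^*$ contributes at least $d_k$ to the first three terms. It contributes at least $2d_k$ if the production arcs at both ends of its gap are closed, because all its other routes have length at least 2. If $s$ arcs of $I^*$ are open, there are at least $(h-2s)^+$ such gaps. As $h$ is odd, $s+(h-2s)^+\ge(h+1)/2$. So the plan satisfies (5.5).

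*Case 2: $p=q=1$.* The cycle has arcs $12$, $23$ and $13$. Take production arcs $i$ at node 1 and $j$ at node 2, which gives the network familiar from Braess's paradox. Put $y=\frac12$ on these five arcs, and take two customers $k,k'$ at node 3. Customer $k$ receives half its demand along $i,13$ and half along $j,23$. Customer $k'$ receives half along $i,12,23$ and loses the rest. Consider

$$x_j+x_{13}+4z_k+z_{k'}+d_k(2y_i+y_j+y_{23})+d_{k'}y_i+\delta y_{23}\ \ge\ 3d_k+d_{k'}+\delta .$$

At our point the left-hand side is $3d_k+d_{k'}+\delta/2$. In a plan, the contributions of $k$ and $k'$ per unit of demand, not counting $\delta y_{23}$, are at least

- $3$ and $1$ if $y_{23}=1$;
- $3$ and $2$ if $y_{23}=0$ and $y_i=1$;
- $4$ and $1$ if $y_{23}=y_i=0$.

In each case the inequality holds. □

**Lemma 5.4.** *Let every node have at least two suppliers and two customers. If the network is not an oriented forest, then the simple cut inequalities are not complete.*

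**Proof.** By Lemma 5.3 we may assume that there is an alternating cycle or a pair of opposite arcs. Write an alternating cycle as arcs $e_s=(w_s,v_s)$ and $e'_s=(w_{s+1},v_s)$, with indices modulo some $p\ge2$. For opposite arcs $e_1,e_2$ use the same notation, with $p=2$, $v_s=w_{s+1}$, and $e'_s$ an empty path of length zero.

For $s=1,\dots,2p$ choose distinct production arcs $i_s$ at $w_s$ and distinct customers $k_s$ at $v_s$. Fix $y=1$ on the arcs $e_s,e'_s$ and $y=\frac15$ on the arcs $i_s$. Each $k_s$ then has four routes. Any choice of amounts in $[0,\frac15]$ on these routes gives a routable point.

Put $c_{i_s}=s$, $c_{e_s}=1$ and $\rho_{k_s}=s+1$, and let all other costs be zero. Give a route of $k_s$ the amount $\frac15$, $\frac1{10}$ or $0$ according as its cost is below, equal to or above $\rho_{k_s}$. Call the resulting point $Q$. It costs $\sum_kd_k\nu_k(y)$. The point $Q'$ with all amounts zero costs more, because the route from $i_1$ to $k_{p+1}$ has cost $2<p+2$. By Lemma 2.1, for $\varepsilon>0$ the point

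$$Q_\varepsilon=Q+\varepsilon(Q-Q')$$

is not in the closed convex hull of the plans. It does satisfy (2.1).

We show that every simple cut inequality or bound that is tight at $Q$ is also tight at $Q'$. As there are finitely many, $Q_\varepsilon$ then satisfies all of them for small $\varepsilon$. The claim is clear for the bounds on $y$ and for $z\le d$. With $y$ fixed, every other one reads $\ell x+\alpha z\ge\gamma$ with 0–1 vectors $\ell$ and $\alpha$. The amounts $\frac1{10}$ can be changed in both directions, so tightness at $Q$ gives

$$\alpha_{k_s}=\ell_{i_s}+\ell_{e_s}\quad(s\le2p),\qquad\alpha_{k_s}=\ell_{i_{s+1}}+\ell_{e'_s}\quad(s<2p).\tag{5.6}$$

With $\eta=\sum_{s=1}^p(\ell_{e_s}-\ell_{e'_s})$ it follows that

$$\ell_{i_{s+p}}-\ell_{i_s}=\alpha_{k_{s+p}}-\alpha_{k_s}=\eta,\qquad s=1,\dots,p.$$

If $\eta=1$, then $\alpha_{k_p}=0$ and $\ell_{i_{p+1}}=1$, which contradicts (5.6). If $\eta=-1$, the route from $i_1$ to $k_{p+1}$ has $\ell$-length $\alpha_{k_1}>\alpha_{k_{p+1}}$. Lowering its amount would then give a routable point violating the inequality.

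Hence $\eta=0$. By (5.6), every route of every $k_s$ now has $\ell$-length $\alpha_{k_s}$. So $\ell x+\alpha z$ has the same value at $Q$ and at $Q'$. □

Together with the Corollary of Section 4, this proves our second result.

**Theorem 5.1.** (a) *The simple cut inequalities are complete if the network is an oriented forest.*

(b) *The cut inequalities are complete if every cycle of the network is alternating and has length divisible by four.*

*If every node has at least two suppliers and two customers, then the conditions in* (a) *and* (b) *are also necessary, whatever the positive demands are.* □

## 6. Concluding remarks

The theorem of Van Hoesel et al. (1991) holds on all oriented forests, with set-up costs on all arcs and with an optimal running time of $O(n\log n)$. When every node has at least two suppliers and two customers, oriented forests are exactly the networks on which 0–1 multipliers suffice, and even networks are exactly those on which general multipliers suffice. The points in Lemma 5.3 are routable. So under the same assumption, the multicommodity relaxation is inexact on every network that is not even.

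For networks with fewer suppliers or customers we have proved sufficiency only. The fast algorithm does not cover opposite arcs or cycles, and the model has no capacities, start-up costs or safety stocks. For a path with backlogging, the inequalities of Küçükyavuz and Pochet (2009) are more explicit than (2.4). It would be interesting to find an equally explicit family, and a combinatorial dual algorithm, for all even networks.
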